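# The Domain of Attraction of a Closed Path without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Lin, Anderson and Cao proved that a regular closed desired path of a guiding vector field on an $n$-manifold has a domain of attraction homeomorphic to $\mathbb R^{n-1}\times\mathbb S^1$. We treat an arbitrary asymptotically stable simple closed curve of an arbitrary continuous flow. In an orientable manifold, the same conclusion holds exactly when $n\le3$ or the complement of the path in its domain has abelian fundamental group. In particular, it holds for every path of finite length or of Hausdorff dimension less than $n-2$, and this threshold is sharp for each $n\ge4$. For $n\ge5$ we also classify the exceptions in two settings. For smooth flows, the domains are precisely the interiors of compact smooth manifolds homotopy equivalent to $\mathbb S^1$. For periodic orbits of continuous flows, we give a complete invariant and determine its range, which is governed by a one-sided finiteness condition on the fundamental group.

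**Index Terms.** Path following, domain of attraction, periodic orbits, wild embeddings.

## I. Introduction

A path-following algorithm steers the state of a system towards a prescribed curve $\mathcal P$. It succeeds from the initial conditions in the domain of attraction $\mathcal D$, so the topology of $\mathcal D$ limits what the algorithm can achieve. For a closed path and a guiding vector field, Yao, Lin, Anderson and Cao first showed that $\mathcal D$ is homotopy equivalent to $\mathbb S^1$ [2]. They then showed that it is homeomorphic to $\mathbb R^{n-1}\times\mathbb S^1$ [1, Theorem 1]. Their proof requires $\mathcal P$ to be a regular level set of a $C^2$ map.

Wilson's theorem [3], as corrected by Lin, Yao and Cao [4], identifies the domain of a compact smooth submanifold under a smooth flow with a tubular neighborhood, up to diffeomorphism. It does not cover paths with corners, fractal paths or wildly embedded paths. For general attractors, the homotopy type of the domain is studied in [5], [6]. Barge and Sánchez-Gabites analyze wild knots and toroidal attractors in $\mathbb R^3$ [7].

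The closest work in higher dimensions is topological. Ancel and Guilbault proved that compact contractible $n$-manifolds, $n\ge5$, have arc spines [8]. They also introduced *mapping swirls* to find compact sets with product complement in a class of 4-manifolds [9].

In this paper we remove all regularity from the path and the flow, and obtain three results.

- Theorem 1 gives a necessary and sufficient condition for the conclusion of [1]. Every path of finite length satisfies it.
- Theorem 2 lists all domains of closed paths under smooth flows when $n\ge5$.
- Theorem 3 classifies the attracting periodic orbits of continuous flows, with their domains, when $n\ge5$. It partly covers $n=4$ as well.

Theorem 1 follows fairly directly from the open collar theorem. The main contribution is the realization in Theorems 2 and 3. For periodic orbits, we determine when a mapping swirl is a manifold. For general paths, we remove the resulting obstruction by swirling two halves of a Lyapunov level set in opposite directions. The longer proofs are in the appendix.

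## II. Problem formulation

### A. Preliminaries

Manifolds are topological unless called smooth, and smooth means $C^\infty$. We write $\approx$ for homeomorphism and $\simeq$ for homotopy equivalence, and put $\mathbb S^1=\mathbb R/\mathbb Z$. Homology has integer coefficients, and $\mathcal H^d$ is Hausdorff measure.

An *ENR* is a Euclidean neighborhood retract. It is a *homology $n$-manifold* if its local homology groups are those of $\mathbb R^n$. A space has the *disjoint disks property* if any two maps of the disk $B^2$ into it can be approximated by maps with disjoint images.

A loop can be *traded in $X$ for loops in $A$* if it extends to a map into $X$ of a disk with finitely many holes, with the other boundary circles sent into $A$. Equivalently, it lies in the normal closure in $\pi_1X$ of the loops in $A$.

We use the following known results.

**(T1) Smoothing** [11], [12]. A boundaryless $n$-manifold homotopy equivalent to $\mathbb S^1$ has a smooth structure. It is unique up to diffeomorphism if $n\ne4$.

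**(T2) Open collars** [13], [14, Theorem 3.3]. Let $X$ be a connected $n$-manifold with compact boundary such that $\partial X\hookrightarrow X$ is a homotopy equivalence. Suppose that $X$ has one end, and that its fundamental group at infinity is stable and maps isomorphically to $\pi_1X$. If $X$ is smooth and $n\ge5$, then $X$ is diffeomorphic to $\partial X\times[0,\infty)$. If $n=4$ and $\pi_1X\cong\mathbb Z$, then $X$ is homeomorphic to this product.

**(T3) Rigidity** [15, Corollary F, Proposition 9]. Let $W,W'\simeq\mathbb S^1$ be compact $n$-manifolds, $n\ge4$. The boundary of the universal cover of $W$ has the homology of $\mathbb S^{n-2}$. A homeomorphism $\partial W\to\partial W'$ that is compatible with an isomorphism $\pi_1W\cong\pi_1W'$ extends to a homeomorphism $W\to W'$.

**(T4) Edwards–Quinn recognition** [16], [17]. Let $n\ge5$. A connected ENR homology $n$-manifold is a manifold if it has the disjoint disks property and is locally Euclidean somewhere.

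**(T5) Dimension four.** If an ENR homology 3-manifold $\Sigma$ is a manifold off one point, then $\Sigma\times\mathbb R$ is a manifold.

The last statement combines several theorems with the Poincaré conjecture, proved by Perelman. Double a compact neighborhood of the point bounded by a surface. The double is a cell-like image of a 3-manifold [18], by a map that may be taken injective over the manifold points [19]. A cell-like set $C$ in a 3-manifold has a neighborhood that embeds in $\mathbb R^3$ [20]. Finally, $(\mathbb R^3/C)\times\mathbb R\approx\mathbb R^4$ [21].

### B. Guiding vector fields

Let $e_1,\dots,e_{n-1}$ be *surface functions* on a Riemannian $n$-manifold, with common zero set $\mathcal P$. The guiding vector field of [1] is

$$\chi=\bot_e-\sum_{i=1}^{n-1}k_ie_i\operatorname{grad}e_i, \tag{1}$$

where $k_i>0$ and $\bot_e$ is the generalized cross product of the gradients. In [1] it is assumed that $\chi$ has no zero on $\mathcal P$. This makes $\mathcal P$ a $C^2$ periodic orbit with trivial normal bundle. Vector fields are always rescaled to be complete.

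### C. Assumption and problem statement

Let $\Psi$ be a continuous flow on a boundaryless $n$-manifold $\mathcal M$, $n\ge2$. There is only one standing assumption.

**Assumption 1.** The set $\mathcal P\subseteq\mathcal M$ is homeomorphic to $\mathbb S^1$, invariant and asymptotically stable.

We call $\mathcal P$ a *closed path*. Its domain of attraction $\mathcal D$ is *standard* if it is homeomorphic to a vector bundle over $\mathbb S^1$. If $\mathcal D$ is orientable, this means $\mathcal D\approx\mathbb R^{n-1}\times\mathbb S^1$. Two flows are *equivalent* if a homeomorphism carries the oriented orbits of one to those of the other.

The problem is to decide when $\mathcal D$ is standard, and to describe $\mathcal D$ when it is not.

## III. Characterization of the domain of attraction

The argument has three stages. We first extract an invariant from a Lyapunov level set. We then reverse this process and build a manifold from the invariant. The last stage combines the two directions.

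### A. The level pair of a closed path

**Definition 1.** Let $n\ge3$. An *admissible pair* $(Y,\omega)$ consists of a compact connected metrizable space $Y$ and an epimorphism $\omega:\pi_1Y\to\mathbb Z$ such that

1. $Y\times\mathbb R$ is a boundaryless $n$-manifold;
2. the infinite cyclic cover $\tilde Y$ defined by $\omega$ has the homology of $\mathbb S^{n-2}$.

Two pairs are *isomorphic* if a homeomorphism of the spaces matches the epimorphisms.

**Lemma 1.** *There is a compact set $Y$ such that $(y,s)\mapsto\Psi^s(y)$ is a homeomorphism $Y\times\mathbb R\to\mathcal D\setminus\mathcal P$, and the sets $\mathcal D_a=\mathcal P\cup\{s\ge a\}$ form a basis of compact neighborhoods of $\mathcal P$. The inclusion $\mathcal P\hookrightarrow\mathcal D$ is a homotopy equivalence. If $n\ge3$, then $Y$ and $\omega:\pi_1Y\to\pi_1\mathcal D\cong\mathbb Z$ form an admissible pair.*

This lemma collects standard facts; see Appendix A. We call $(Y,\omega)$ the *level pair*. The sign of $\omega$ depends on an orientation of $\mathcal P$, and a periodic orbit is oriented by the flow.

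The sets $Y\times(-\infty,a]$ are neighborhoods of infinity in $\mathcal D$. Hence $\pi_1Y\cong\pi_1(\mathcal D\setminus\mathcal P)$ is the fundamental group at infinity of $\mathcal D$. This group and its map to $\pi_1\mathcal D$ depend only on the topology of $\mathcal D$.

The next lemma, proved in Appendix B, places all orientable examples in Euclidean space.

**Lemma 2.** *If $n\ge4$ and $\mathcal D$ is orientable, then some continuous flow on $\mathbb R^n$ has a closed path on whose domain it is equivalent to $\Psi|_{\mathcal D}$.*

Given an admissible pair, choose $h:Y\to\mathbb S^1$ inducing $\omega$, and write

$$\tilde Y=\{(y,w)\in Y\times\mathbb R:\ h(y)+w=0\text{ in }\mathbb S^1\},\qquad \tau(y,w)=(y,w+1).$$

We call $w$ the *height*.

**Definition 2.** An epimorphism $\omega:G\to\mathbb Z$ is *forward generated* if, for some finite set $F\subseteq\ker\omega$, the elements $g^{-1}fg$ with $f\in F$ and $\omega(g)\ge0$ generate $\ker\omega$.

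This is a weak form of the one-sided finiteness condition of Bieri, Neumann and Strebel [10]. It holds whenever $\ker\omega$ is finitely generated. Its geometric meaning is as follows (Appendix C).

**Lemma 3.** *For an admissible pair, the following are equivalent.*

*(i) $\omega$ is forward generated.*

*(ii) For every $b$, each loop in $\tilde Y$ can be traded in $\tilde Y$ for loops in $\{w\ge b\}$.*

*(iii) There is $c$ such that, for every $a$, each loop in $\{w\ge a\}$ can be traded in $\{w\ge a-c\}$ for loops in $\{w\ge a+1\}$.*

### B. Attaching a circle to an admissible pair

We use two kinds of splitting $Y=Y_+\cup Y_-$, and put $Y_0=Y_+\cap Y_-$. Tildes denote preimages in $\tilde Y$.

**Definition 3.** The *trivial splitting* has $Y_+=Y$ and $Y_-=\emptyset$. A splitting of a closed smooth manifold $Y$ is *balanced* if

1. $Y_\pm$ are compact smooth submanifolds of codimension zero with common boundary $Y_0$;
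2. both pairs $(Y_\pm,Y_0)$ are 1-connected;
3. both $H_*(\tilde Y_\pm,\tilde Y_0)$ are finitely generated abelian groups.

**Lemma 4.** *If $n\ge5$, every admissible pair in which $Y$ is a smooth manifold has a balanced splitting.*

The proof, in Appendix D, uses handle slides. For a splitting of either kind, let $E$ be the set of points $(y,w,s)\in Y\times\mathbb R\times[1,\infty)$ that satisfy one of

$$y\in Y_+,\ w=s;\qquad y\in Y_-,\ w=-s;\qquad y\in Y_0,\ |w|\le s. \tag{2}$$

The map $(y,w,s)\mapsto((y,w/s),s)$ identifies $E$ with $Y'\times[1,\infty)$, where $Y'\approx Y$ is obtained by inserting a collar along $Y_0$. Define

$$\theta(y,w,s)=h(y)+w\in\mathbb S^1 .$$

We compactify $E$ to $\hat E=E\cup\mathbb S^1$ by letting a sequence converge to $p\in\mathbb S^1$ when $s\to\infty$ and $\theta\to p$. Formally, $\hat E$ is the union of the graph of $\theta$ and $\{\infty\}\times\mathbb S^1$ in $(E\cup\{\infty\})\times\mathbb S^1$. The map $\theta$ extends to a retraction of $\hat E$ onto the added circle.

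For the trivial splitting, $\hat E$ is the mapping swirl of [9]. For a balanced splitting, the two halves wind around the circle in opposite directions.

**Proposition 1.** *Let $(Y,\omega)$ be admissible. Then $\hat E$ is a boundaryless $n$-manifold near the added circle in each of the following cases.*

*(a) The splitting is trivial, $\omega$ is forward generated, and either $n\ge5$, or $n=4$ and $Y$ is a manifold.*

*(b) The splitting is balanced and $n\ge5$.*

The proof is in Appendix E. It shows that $\hat E$ is locally the product of an interval and a homology manifold with at most one singular point.

**Corollary 1.** *Let $W\simeq\mathbb S^1$ be a compact $n$-manifold, $n\ge4$. Put $Y=\partial W$, and let $\omega$ be induced by the inclusion. In either case of Proposition 1, $\hat E\approx W$.*

*Proof.* The pair is admissible by (T3), so $\hat E$ is a compact manifold with boundary $Y'\approx Y$. The argument of Appendix A shows that the inclusion of the added circle is a homotopy equivalence. Hence so is $\theta$, which induces $\omega$ on the boundary. Now apply (T3). ∎

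For the trivial splitting, let $S(h)=(Y\times\mathbb R)\cup\mathbb S^1$ be obtained from $\hat E$ by allowing all real $s$. It carries the continuous flow $(y,s)\mapsto(y,s+u)$, $p\mapsto p+u$. The added circle is a globally asymptotically stable periodic orbit. Every attracting periodic orbit has this form (Appendix F).

**Lemma 5.** *If $n\ge3$ and $\mathcal P$ is a periodic orbit with level pair $(Y,\omega)$, then $\Psi|_{\mathcal D}$ is equivalent to the flow on $S(h)$, for any $h$ inducing $\omega$.*

### C. Domain of attraction of the desired path

**Theorem 1.** *Let $\mathcal P$ be a closed path of a continuous flow on an $n$-manifold $\mathcal M$.*

*(i) If $n\le3$, then $\mathcal D$ is standard.*

*(ii) If $n\ge4$, then $\mathcal D$ is standard if and only if $\pi_1(\mathcal D\setminus\mathcal P)$ is abelian.*

*(iii) If $\mathcal M$ is Riemannian, and $\mathcal P$ has finite length or $\mathcal H^{n-2}(\mathcal P)=0$, then $\mathcal D$ is standard.*

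*(iv) The product $\mathcal D\times\mathbb R$ is always standard.*

*If $\mathcal M$ is smooth and $n\ne4$, a standard $\mathcal D$ is diffeomorphic to a vector bundle over $\mathbb S^1$.*

*Proof.* (i) The space $Y$ is an ENR homology manifold of dimension at most two, hence a manifold [22]. So $\mathcal D$ is homeomorphic to the interior of the compact manifold $\mathcal D_0\simeq\mathbb S^1$. For $n=2$, this is an annulus or a Möbius band. For $n=3$, it is irreducible by the Poincaré conjecture, and is therefore a solid torus or a solid Klein bottle [23, Theorem 5.2]. For $\mathbb R^3$, compare [7].

(ii) A standard domain has fundamental group $\mathbb Z$ at infinity, which gives necessity. Conversely, $\ker\omega$ is perfect because $H_1(\tilde Y)=0$. So if $\pi_1Y$ is abelian, $\omega$ is an isomorphism.

Smooth $\mathcal D$ by (T1). Let $T$ be a closed tubular neighborhood of a smooth circle generating $\pi_1\mathcal D$, and put $X=\mathcal D\setminus\operatorname{int}T$. The circle has codimension at least three, so $\pi_1\partial T\cong\pi_1X\cong\pi_1\mathcal D$. In the universal covers, excision gives $H_*(\tilde X,\partial\tilde T)=H_*(\tilde{\mathcal D},\tilde T)=0$. Thus $\partial X\hookrightarrow X$ is a homotopy equivalence. By (T2), $X\approx\partial T\times[0,\infty)$, and so $\mathcal D\approx\operatorname{int}T$.

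(iii) By (i) we may assume $n\ge4$, and then both hypotheses give $\mathcal H^{n-2}(\mathcal P)=0$. Let $f:B^2\to\mathcal D$ be smooth, with boundary missing $\mathcal P$. Embed $\mathcal D$ in some $\mathbb R^m$ with tubular projection $r$, and put $\Phi(x,\lambda)=r(f(x)+\lambda)$ for small $\lambda\in\mathbb R^m$.

Since $\Phi$ is a submersion, $\Phi^{-1}(\mathcal P)$ is in local coordinates a subset of $\mathcal P\times\mathbb R^{m+2-n}$. It is therefore $\mathcal H^m$-null, and so is its projection to the $\lambda$-space. Hence $\Phi(\cdot,\lambda)$ misses $\mathcal P$ for arbitrarily small $\lambda$. This shows that $\omega$ is injective, and (ii) applies.

(iv) We may assume $n\ge3$. The flow $(\Psi^t(x),e^{-t}u)$ has the closed path $\mathcal P\times\{0\}$, with domain $\mathcal D\times\mathbb R$. By van Kampen's theorem, the complement of this path has fundamental group the pushout of $\mathbb Z\xleftarrow{\omega}\pi_1Y\xrightarrow{\omega}\mathbb Z$. This is $\mathbb Z$, so (ii) applies.

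The final statement follows from (T1). ∎

In the setting of [1], $\mathcal P$ has finite length. Its normal bundle is trivial, so $\mathcal D$ is orientable. Thus Theorem 1(iii) contains [1, Theorem 1]. We now determine which other domains occur.

**Theorem 2.** *For a smooth $n$-manifold $X$ with $n\ge5$, the following are equivalent.*

*(i) $X$ is diffeomorphic to the domain of attraction of a closed path of a smooth vector field.*

*(ii) The same holds for a vector field of the form (1) with smooth surface functions, where zeros on the path are allowed.*

*(iii) $X$ is diffeomorphic to the interior of a compact smooth manifold $W\simeq\mathbb S^1$.*

*If $X$ is orientable, the ambient manifold in (ii) can be taken to be $\mathbb R^n$.*

*Proof.* Clearly (ii) implies (i). Under (i), the Lyapunov function in Appendix A can be chosen smooth, with negative derivative off $\mathcal P$ [24]. Then $\mathcal D_0$ is a compact smooth manifold, and the flow identifies its interior with $\mathcal D$. This gives (iii).

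Assume (iii). By Lemma 4 and Corollary 1, there is a simple closed curve $\mathcal P\subset\operatorname{int}W$ with $W\setminus\mathcal P\approx\partial W\times[0,\infty)$. By (T2), this product structure can be chosen smooth. Let $s$ be its second coordinate.

Let $\mathcal M$ be any boundaryless Riemannian $n$-manifold containing $W$. For $j=0,1,\dots$, choose a smooth function $\phi_j$ equal to $1$ on $(-\infty,j]$ and to $0$ on $[j+2,\infty)$, with $\phi_j'<0$ in between. Then $\phi_j(s)$ extends smoothly to $\mathcal M$, by $0$ on $\mathcal P$ and by $1$ outside $W$. If $\epsilon_j>0$ decrease fast enough, $e=\sum_j\epsilon_j\phi_j(s)$ is smooth. It vanishes exactly on $\mathcal P$, takes its maximum exactly outside $\operatorname{int}W$, and has no other critical points.

Take $e_1=\dots=e_{n-1}=e$. Then $\bot_e=0$, and (1) becomes $-(\sum_ik_i)\,e\operatorname{grad}e$. For this field, $\mathcal P$ is asymptotically stable with domain $\operatorname{int}W$.

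If $W$ is orientable, Lemma 2 and (T1) show that $\operatorname{int}W$ embeds smoothly in $\mathbb R^n$. Hence so does $W$, and we may repeat the construction with $\mathcal M=\mathbb R^n$. ∎

The fields just constructed vanish on $\mathcal P$. Requiring motion along the path imposes a further restriction.

**Theorem 3.** *Let $n\ge4$, and consider closed paths that are periodic orbits of continuous flows on $n$-manifolds.*

*(i) The level pair is admissible, and $\omega$ is forward generated. Two such flows are equivalent on their domains if and only if their level pairs are isomorphic.*

*(ii) If $n\ge5$, every admissible pair with $\omega$ forward generated occurs. If $n=4$, this holds when $Y$ is a manifold.*

*(iii) The interior of a compact $n$-manifold $W$ is homeomorphic to the domain of such an orbit if and only if $W\simeq\mathbb S^1$ and one of the two epimorphisms $\pi_1\partial W\to\pi_1W\cong\mathbb Z$ is forward generated.*

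*Proof.* (i) An equivalence preserves the only compact orbit. It therefore induces a homeomorphism of the spaces of noncompact orbits, which are the spaces $Y$, and it respects $\omega$. The converse follows from Lemma 5.

For forward generation, identify $\mathcal D$ with $S(h)$. The fiber $\theta^{-1}(0)$ is $\tilde Y\cup\{o\}$, with the point $o$ added at $w=+\infty$. The flow map $\theta^{-1}(0)\times\mathbb R\to\mathcal D$ is the pullback of $\mathbb R\to\mathbb S^1$ by the homotopy equivalence $\theta$. So the fiber is contractible, and each loop in $\tilde Y$ bounds a disk in $\tilde Y\cup\{o\}$. Delete a small polyhedral neighborhood of the preimage of $o$, and keep the component containing the outer boundary. This verifies Lemma 3(ii).

(ii) By Proposition 1(a), $S(h)$ is a manifold. Its level pair is $(Y,\omega)$, because the retraction $\theta$ restricts to $h$ on $Y\times\{0\}$.

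(iii) Necessity follows from (i) and the invariance of the fundamental group at infinity. Conversely, Corollary 1 gives $\operatorname{int}W\approx\operatorname{int}\hat E\approx S(h)$. ∎

**Corollary 2.** *For every $n\ge4$, continuous flows on $\mathbb R^n$ have asymptotically stable periodic orbits of Hausdorff dimension $n-2$ with infinitely many pairwise nonhomeomorphic, nonstandard domains.*

*Proof.* For $n\ge5$, take $Y=H\times\mathbb S^1$, where $H$ is a homology $(n-2)$-sphere with $\pi_1H\ne1$. The kernel $\pi_1H$ is finitely generated, and it is the commutator subgroup of $\pi_1Y$. Connected sums of copies of $H$ give infinitely many groups. (For these examples, Proposition 1 amounts to the double suspension theorem [25].)

For $n=4$, we use the Whitehead continuum, as in [26]. Let $\iota$ be an orientation-preserving embedding of a solid torus $T$ onto a tubular neighborhood of the Whitehead curve in $T$. Form the closed 3-manifold $Y_m$ from $T\setminus\operatorname{int}\iota^m(T)$ by gluing $x\in\partial T$ to $\iota^m(x)$. It has the infinite cyclic cover $Q\setminus C$, where $Q=\varinjlim(T,\iota)$ and $C=\bigcap_j\iota^j(T)$.

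Since $\iota$ is null-homotopic, $Q$ is contractible and $C$ has the Čech cohomology of a point. Duality shows that the pair is admissible. Choose the sign of $\omega$ so that $w\to+\infty$ at $C$. Every loop bounds a disk in $Q$, which gives Lemma 3(ii).

The manifold $Y_m$ consists of $m$ Whitehead link exteriors glued along incompressible tori. So it is aspherical, and its simplicial volume is $m$ times a positive constant [27]. The groups $\pi_1Y_m$ are therefore pairwise nonisomorphic and different from $\mathbb Z$.

In both cases, Theorem 3 and Lemma 2 give flows on $\mathbb R^n$. For $n\ge4$, a simple closed curve in $\mathbb R^n$ has embedding dimension at most $n-2$ [28]. Hence some homeomorphism of $\mathbb R^n$ carries it to a curve of Hausdorff dimension at most $n-2$ [29]. Conjugate the flow by this homeomorphism. Theorem 1(iii) forces the dimension to equal $n-2$. ∎

The classes in Theorems 2 and 3 differ.

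**Counterexample 1.** Let $n\ge5$. Let $W$ be the boundary connected sum of $\mathbb S^1\times B^{n-1}$ and a compact contractible smooth manifold whose boundary has fundamental group $\Gamma\ne1$. Then $\pi_1\partial W=\langle t\rangle*\Gamma$, and $\ker\omega$ is the free product of the groups $t^{-j}\Gamma t^j$, $j\in\mathbb Z$.

For either sign of $\omega$, the conjugates in Definition 2 lie in the normal closure of the factors indexed by a half-line. This is a proper subgroup of $\ker\omega$. Thus $\operatorname{int}W$ is the domain of a closed path of a smooth flow on $\mathbb R^n$, but never the domain of a periodic orbit.

**Example 1 (a one-way domain).** Let $G=\langle t,x\mid x_1^{-1}x_0x_1=x_0^2\rangle$ be the Baumslag–Gersten group, where $x_j=t^{-j}xt^j$. Put $\omega(t)=1$ and $\omega(x)=0$. For $n\ge5$, let $Y$ bound an $n$-dimensional handlebody built from this presentation. Then $\pi_1Y=G$. The infinite cyclic cover of the handlebody is acyclic, so $(Y,\omega)$ is admissible by duality.

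The kernel is $\langle x_j\mid x_{j+1}^{-1}x_jx_{j+1}=x_j^2\rangle$. Killing $x_{j+1}$ kills $x_j$, so $\omega$ is forward generated. Killing all $x_j$ with $j\le j_0$ leaves a nontrivial iterated amalgam of Baumslag–Solitar groups, so $-\omega$ is not. Hence $S(h)$ carries a globally asymptotically stable periodic orbit, but every such orbit represents the same generator of $\pi_1S(h)$. The topology of the domain dictates the direction of travel.

## IV. Conclusion and future work

The conclusion of [1], with a twisted bundle in the nonorientable case, holds for continuous flows and all closed paths of finite length. For $n\ge4$ it first fails at Hausdorff dimension $n-2$. For $n\ge5$, Theorems 2 and 3 describe all the failures for smooth flows and for periodic orbits.

In dimension four, we have not settled Theorem 2, the diffeomorphism statement of Theorem 1, or the realization of pairs in which $Y$ is not a manifold. It would also be interesting to extend Theorem 2 to attractors homeomorphic to a closed $k$-manifold with $k\ge2$.

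## Appendix

### A. Proof of Lemma 1

There is a continuous function $L:\mathcal D\to[0,\infty)$ that vanishes exactly on $\mathcal P$ and strictly decreases along the other orbits [30, Chapter V]. Choose a compact neighborhood $N\subset\mathcal D$ of $\mathcal P$ and $0<\ell<\min_{\partial N}L$. Put $\mathcal D_0=N\cap\{L\le\ell\}$ and $Y=N\cap\{L=\ell\}$.

The compact set $\mathcal D_0$ is forward invariant, and every orbit of $\mathcal D\setminus\mathcal P$ enters it. No such orbit stays in it for all negative times, since $L$ would be a positive constant on its $\alpha$-limit set. So each orbit meets $Y$ exactly once. The hitting time is continuous by strict monotonicity. This gives the product structure. The sets $\mathcal D_a=\Psi^a(\mathcal D_0)$ are nested compact neighborhoods with intersection $\mathcal P$.

Since $\mathcal P$ and $\mathcal D$ are ENRs, some $\mathcal D_a$ deforms within $\mathcal D$ into $\mathcal P$, keeping $\mathcal P$ fixed. Also $\mathcal D$ deformation retracts onto $\mathcal D_a$ along the $s$-lines. Hence $\mathcal P\hookrightarrow\mathcal D$ is a homotopy equivalence.

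The universal cover $\tilde{\mathcal D}$ is contractible, and the preimage $\tilde{\mathcal P}$ is a closed copy of $\mathbb R$. Duality gives $H_j(\tilde{\mathcal D},\tilde{\mathcal D}\setminus\tilde{\mathcal P})\cong H_c^{n-j}(\mathbb R)$. So the preimage of $Y$ has the homology of $\mathbb S^{n-2}$. For $n\ge3$ it is connected, so $Y$ is connected and $\omega$ is onto. ∎

### B. Proof of Lemma 2

Glue $\mathcal D$ to a copy $\mathcal D'$ by $(y,s)\sim(y,-s)$. The result is a closed orientable manifold $Z$, and $\pi_1Z\cong\mathbb Z$ by van Kampen's theorem. We have $H_j(Z,\mathcal D)\cong H^{n-j}(\mathcal P')$, so $H_j(Z)=0$ for $2\le j\le n-2$.

By (T1), $\operatorname{int}\mathcal D'_1$ contains a copy of $\mathbb S^1\times B^{n-1}$ generating $\pi_1Z$. Surgery on it gives a homotopy sphere, which is homeomorphic to $\mathbb S^n$ by the topological Poincaré theorem. The set $\operatorname{int}\mathcal D_{-1}$ is untouched, so it embeds as an open subset of $\mathbb R^n$.

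On this set, replace $\dot s=1$ by $\dot s=\beta(s)$. Here $\beta$ is smooth, zero for $s\le0$, positive for $s>0$, and equal to $1$ for $s\ge1$. Keep the flow on $\mathcal P$, and extend by the identity to $\mathbb R^n$. The new domain is $\operatorname{int}\mathcal D_0$. Stretching $(0,\infty)$ onto $\mathbb R$, with $[1,\infty)$ fixed, gives the equivalence. ∎

### C. Proof of Lemma 3

The compact ENR $Y$ is homotopy equivalent to a finite complex [31]. The equivalences and their homotopies lift $\tau$-equivariantly, so they change heights by bounded amounts. Cellular approximation does too. Statements that allow a constant loss of height can therefore be checked cellularly. We use this again in Appendix E.

Choose a complex with one vertex and edges $t,f_1,\dots,f_r$, where $\omega(t)=1$ and $\omega(f_i)=0$. The 1-skeleton of its cover is a line with the circles $\tau^j\tilde f_i$ attached. So there is $c_1$ with the following property.

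> (∗) Each loop in $\{w\ge a\}$ can be traded in $\{w\ge a-c_1\}$ for loops $\tau^j\tilde f_i$ with $j\ge a-c_1$.

For $f\in\ker\omega$, the lift of $g^{-1}fg$ is freely homotopic to $\tau^{\omega(g)}\tilde f$. Thus (i) says that the loops $\tau^j\tilde f$, with $f\in F$ and $j\ge0$, normally generate $\pi_1\tilde Y$. Applying a high power of $\tau$ gives (ii). Conversely, (ii) with $b=c_1$ and (∗) give (i) with $F=\{f_1,\dots,f_r\}$.

Assume (ii), and trade each $\tilde f_i$ for loops in $\{w\ge c_1+1\}$. These finitely many trades take place in some $\{w\ge-c_2\}$. Their translates and (∗) give (iii) with $c=c_1+c_2$. Finally, iterating (iii) gives (ii). ∎

### D. Proof of Lemma 4

Put $m=n-1\ge4$ and $\Lambda=\mathbb Z[\tau^{\pm1}]$. Take a handle decomposition of $Y$ with one 0-handle, and let $Y^1$ be the union of the 0- and 1-handles. As in Appendix C, $H_1(\tilde Y^1)$ is a free $\Lambda$-module with a basis $\tilde f_1,\dots,\tilde f_r$. Since $H_1(\tilde Y)=0$, the attaching circles of the 2-handles generate this module.

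Introduce $r$ cancelling pairs of 2- and 3-handles. Sliding a new 2-handle over an old one along a suitable band adds any prescribed multiple $\pm\tau^j$ of the old attaching class. We can therefore arrange that the $i$th new 2-handle has attaching class $\tilde f_i$. Let $Y_+$ be $Y^1$ together with the new 2-handles, and let $Y_-$ be the closure of its complement. Then $\tilde Y_+$ is acyclic.

Starting from $Y_0$, the manifold $Y_-$ is built with handles of index at least $2$, and $Y_+$ with handles of index at least $m-2\ge2$. So both pairs are 1-connected.

By excision, $H_*(\tilde Y_-,\tilde Y_0)=H_*(\tilde Y,\tilde Y_+)$, which is finitely generated. The handle chain complex of $\tilde Y_+$ is a finite free resolution of $\mathbb Z$ over $\Lambda$. Hence

$$H_j(\tilde Y_+,\tilde Y_0)\cong H_c^{m-j}(\tilde Y_+)\cong\operatorname{Ext}_\Lambda^{m-j}(\mathbb Z,\Lambda).$$

This is $\mathbb Z$ for $j=m-1$ and zero otherwise. ∎

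### E. Proof of Proposition 1

After adding a constant to $h$, it suffices to work near the point $o=0$ of the added circle. Put

$$V_a=\{z\in E:\theta(z)=0,\ s\ge a\},\qquad U_a=V_a\cup\{o\},\qquad \Sigma=\bigcup_{a>2}U_a .$$

The sets $U_a$ form a basis of compact neighborhoods of $o$ in $\Sigma$. Below, $a$ is always sufficiently large.

**Step 1 (Local product structure).** For $s>3/2$ and $u\in J=(-1/4,1/4)$, define

$$\psi^u(y,w,s)=\bigl(y,\ w+u,\ s-|w|+|w+u|\bigr).$$

This map preserves each case of (2), adds $u$ to $\theta$, and changes $s$ by at most $|u|$. It therefore extends continuously to the added circle as a rotation. The map $(z,u)\mapsto\psi^u(z)$ embeds $\Sigma\times J$ as an open neighborhood of $o$. Its inverse is $z\mapsto(\psi^{-\theta(z)}(z),\theta(z))$.

In particular, $(\Sigma\setminus\{o\})\times J$ is an $n$-manifold. So $\Sigma\setminus\{o\}$ is an ENR homology $(n-1)$-manifold.

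**Step 2 (Homology and loops of $V_a$).** Forgetting $s$ maps $V_a$ onto

$$A_a=\tilde Y_0\cup(\tilde Y_+\cap\{w\ge a\})\cup(\tilde Y_-\cap\{w\le-a\}).$$

This map is a homotopy equivalence, as one sees by lowering $s$ to $\max\{a,|w|\}$. It commutes with the inclusions for different $a$. We claim that, for some constant $c$,

$$H_*(\tilde Y,A_{a+c})\to H_*(\tilde Y,A_a)\quad\text{is zero.} \tag{3}$$

We argue cellularly, by a geometric series argument familiar from Novikov homology (cf. [32]). The relative chain complex is the direct sum of its parts over $Y_+$ and $Y_-$. We treat $Y_+$; for $Y_-$, replace $\tau$ by $\tau^{-1}$.

Let $C=C_*(\tilde Y_+,\tilde Y_0)$, a finite free complex over $\Lambda=\mathbb Z[\tau^{\pm1}]$. In both cases (a) and (b), its homology is a finitely generated abelian group. So $\tau^{-1}$ satisfies a monic integer polynomial on it, and some $p\in1+\tau\mathbb Z[\tau]$ annihilates it. The complex $C[1/p]$ is then acyclic, hence contractible. Clearing denominators gives a $\Lambda$-linear map $K$ and $q\in\tau\mathbb Z[\tau]$ with

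$$\partial K+K\partial=1-q .$$

The map $K$ lowers heights by at most a constant $c$. The same constant works for every $K_j=(1+q+\dots+q^{j-1})K$. For a chain $z$,

$$z=\partial K_jz+K_j\partial z+q^jz .$$

If $\partial z$ lies above height $a+c$, the last two terms lie above height $a$ for large $j$. This proves (3).

After enlarging $c$, we obtain three properties.

- **(P1)** $H_*(V_a)\to H_*(\tilde Y)$ is onto, and its kernel dies in $H_*(V_{a-c})$. In particular, any two points of $V_a$ are joined by a path in $V_{a-c}$.
- **(P2)** $H_*(V_a,V_b)\to H_*(V_{a-c},V_{b-c})$ is zero for all $b\ge a$.
- **(P3)** Each loop in $V_a$ can be traded in $V_{a-c}$ for loops in $V_{a+1}$.

Property (P1) follows from (3) and the sequence of the pair $(\tilde Y,A_a)$. Property (P2) follows by applying (3) twice in the sequence of the triple $(\tilde Y,A_a,A_b)$.

In case (a), property (P3) is Lemma 3(iii). In case (b), the 1-skeleton of $Y_\pm$ deforms within $Y_\pm$ into $Y_0$, relative to $Y_0$. The lifted deformations change heights by a bounded amount. So every loop in $A_a$ is homotopic in $A_{a-c}$ to a loop in $\tilde Y_0\subseteq A_{a+1}$.

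**Step 3 ($\Sigma$ is an ENR).** This step is a version of Dydak's criterion for one-point compactifications [33], and we prove it directly. We show by induction on $k$ that there is $c_k$ such that every map $\mathbb S^k\to U_a$ is null-homotopic in $U_{a-c_k}$.

It suffices to homotope every such map into $U_{a+1}$ within $U_{a-c_k}$. Indeed, we can then repeat the operation indefinitely. The successive homotopies converge uniformly to $o$, so they concatenate to a null-homotopy. For $k=0$, use (P1).

For $k=1$, first take a loop in $V_a$. Apply (P3), then apply it again in each hole, and continue. This gives sets $B^2=\Delta_0\supseteq\Delta_1\supseteq\cdots$, each a finite disjoint union of disks in the interior of the previous one, with $\Delta_i\setminus\operatorname{int}\Delta_{i+1}$ mapped into $V_{a+i-c}$. Send $\bigcap_i\Delta_i$ to $o$. The resulting map is continuous, so the loop contracts in $U_{a-c}$.

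Next take a loop in $U_a$ through $o$. Cut it into finitely many arcs, each of which either lies in $U_{a+1+c}$, or lies in $V_a$ with endpoints in $V_{a+1+c}$. By (P1), the endpoints of an arc of the second kind are joined by a path in $V_{a+1}$. By the previous paragraph, the arc is homotopic to this path in $U_{a-c}$, relative to its endpoints. This moves the loop into $U_{a+1}$.

Now let $k\ge2$, and let $X\to U_a$ be a CW approximation. By induction, there is $d$ independent of $a$ such that the map $X\to U_{a-d}$ extends over the cone on the $(k-1)$-skeleton of $X$. It thus factors through a $(k-1)$-connected complex. The Hurewicz theorem gives two facts:

- every class in $H_k(U_a)$ is represented by a sphere in $U_{a-d}$;
- every $k$-sphere that is null-homologous in $U_a$ contracts in $U_{a-d}$.

Let $f:\mathbb S^k\to U_a$. Excision gives $H_*(U_a,U_b)=H_*(V_a,V_b)$. So by (P2), $f$ is homologous in $U_{a-c}$ to a cycle in $U_{a+1+d}$. By the first fact, it is homologous there to a sphere $f'$ in $U_{a+1}$. Join the base points in $U_{a-d}$, and apply the second fact to the difference of $f$ and $f'$. It follows that $f$ and $f'$ are homotopic in $U_{a-c-2d}$. This completes the induction.

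Thus $\Sigma$ is locally $k$-connected for every $k$. It is also locally compact, separable, metrizable and finite-dimensional. Hence it is an ENR.

**Step 4 ($\Sigma$ is a homology manifold).** By excision, $H_j(U_a,V_a)=H_j(\Sigma,\Sigma\setminus\{o\})$ for every $a$. Consider the exact sequences

$$\tilde H_j(U_a)\to H_j(U_a,V_a)\to\tilde H_{j-1}(V_a)\to\tilde H_{j-1}(U_a)$$

as an inverse system in $a$. The outer systems are pro-trivial, since $\Sigma$ is locally contractible. By (P1), the third system is pro-isomorphic to the constant system $\tilde H_{j-1}(\tilde Y)$. Therefore $H_j(\Sigma,\Sigma\setminus\{o\})\cong\tilde H_{j-1}(\mathbb S^{n-2})$, as required.

**Step 5 ($\Sigma\times J$ is a manifold).** If $n=4$, then $\Sigma\setminus\{o\}$ is an open subset of the 3-manifold $\tilde Y$, and (T5) applies. If $n\ge5$, then by (T4) it suffices to check the disjoint disks property. We use the argument known from the double suspension theorem [25].

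Let $(\sigma_i,u_i):B^2\to\Sigma\times J$, $i=1,2$, be maps, and let $\epsilon>0$ be small. Triangulate $B^2$ so that each $u_i$ varies by less than $\epsilon$ on each triangle. By (P1), paths near $o$ can be rerouted by small paths that miss $o$. Since $\Sigma$ is an ENR, a sufficiently small change on the 1-skeleton extends to a small change on $B^2$. So we may assume that $\sigma_i$ misses $o$ on the 1-skeleton.

The intersections of $\sigma_i^{-1}(o)$ with the triangles are now disjoint compact sets. Change $u_i$ by less than $2\epsilon$ to make it constant on each of them, using different constants for $i=1$ and $i=2$. The two images no longer meet on $\{o\}\times J$. Their intersection is thus a compact subset of the $n$-manifold $(\Sigma\setminus\{o\})\times J$. Since $n\ge5$, general position removes it. ∎

### F. Proof of Lemma 5

Rescale time so that the period is $1$, and identify $\mathcal P$ with $\mathbb S^1$ so that $\Psi^u(p)=p+u$. For large $a$ there is a retraction $r:\mathcal D_a\to\mathcal P$. Let $\delta(x,u)\in\mathbb R$ be the total change of $r$ along the orbit segment from $x$ to $\Psi^u(x)$. Since $\delta(\cdot,1)=1$ on $\mathcal P$, we may increase $a$ so that $\frac12\le\delta(\cdot,1)\le2$ on $\mathcal D_a$. Define

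$$\vartheta(x)=r(x)+\int_0^1\delta(x,u)\,du-\tfrac12,\qquad x\in\mathcal D_a .$$

Then $\vartheta$ is the identity on $\mathcal P$, and its derivative along the flow at $x$ is $\delta(x,1)$. Extend it to $\mathcal D$ by $\vartheta(y,s)=\vartheta(y,a)+s-a$ for $s\le a$.

Along every orbit, $\vartheta$ increases at a rate between $\frac12$ and $2$. Its total change can therefore serve as a new time. This gives a continuous flow with the same oriented orbits, under which $\vartheta$ increases at unit rate. In the coordinates $(y,s)$ of the new flow, $\vartheta(y,s)=h_0(y)+s$, where $h_0=\vartheta|_Y$ induces $\omega$.

The resulting bijection $\mathcal D\to S(h_0)$ is a homeomorphism off $\mathcal P$. It is also continuous on the compact neighborhoods $\mathcal P\cup\{s\ge b\}$, so it is a homeomorphism. It matches the flows.

Any other $h$ inducing $\omega$ has the form $h_0+\lambda$ with $\lambda:Y\to\mathbb R$ continuous. The map $(y,s)\mapsto(y,s-\lambda(y))$ extends by the identity on $\mathbb S^1$ to a conjugacy $S(h_0)\to S(h)$. ∎

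## References

[1] W. Yao, B. Lin, B. D. O. Anderson and M. Cao, "The domain of attraction of the desired path in vector-field guided path following," arXiv:2301.12213.

[2] W. Yao, B. Lin, B. D. O. Anderson and M. Cao, "Topological analysis of vector-field guided path following on manifolds," *IEEE Trans. Autom. Control* 68, 2023.

[3] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations* 3, 1967.

[4] B. Lin, W. Yao and M. Cao, "On Wilson's theorem about domains of attraction and tubular neighborhoods," *Systems Control Lett.* 167, 2022.

[5] E. Moulay and S. P. Bhat, "Topological properties of asymptotically stable sets," *Nonlinear Anal.* 73, 2010.

[6] W. Jongeneel, "On topological properties of compact attractors on Hausdorff spaces," arXiv:2310.13816; "On topological properties of closed attractors," arXiv:2511.10429.

[7] H. Barge and J. J. Sánchez-Gabites, "Knots and solenoids that cannot be attractors of self-homeomorphisms of $\mathbb R^3$," arXiv:1806.11151; "Knotted toroidal sets, attractors and incompressible surfaces," arXiv:2212.14642.

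[8] F. D. Ancel and C. R. Guilbault, "Compact contractible $n$-manifolds have arc spines ($n\ge5$)," *Pacific J. Math.* 168, 1995.

[9] F. D. Ancel and C. R. Guilbault, "Mapping swirls and pseudo-spines of compact 4-manifolds," *Topology Appl.* 71, 1996.

[10] R. Bieri, W. D. Neumann and R. Strebel, "A geometric invariant of discrete groups," *Invent. Math.* 90, 1987.

[11] R. C. Kirby and L. C. Siebenmann, *Foundational Essays on Topological Manifolds, Smoothings, and Triangulations*, Princeton, 1977.

[12] M. H. Freedman and F. Quinn, *Topology of 4-Manifolds*, Princeton, 1990.

[13] L. C. Siebenmann, "On detecting open collars," *Trans. Amer. Math. Soc.* 142, 1969.

[14] C. R. Guilbault, "An open collar theorem for 4-manifolds," *Trans. Amer. Math. Soc.* 331, 1992.

[15] J. F. Davis and J. A. Hillman, "Aspherical manifolds with boundary," arXiv:2501.12509.

[16] F. Quinn, "An obstruction to the resolution of homology manifolds," *Michigan Math. J.* 34, 1987.

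[17] R. J. Daverman, *Decompositions of Manifolds*, Academic Press, 1986; R. J. Daverman and D. M. Halverson, "The cell-like approximation theorem in dimension 5," *Fund. Math.* 197, 2007.

[18] T. L. Thickstun, "An extension of the loop theorem and resolutions of generalized 3-manifolds with 0-dimensional singular set," *Invent. Math.* 78, 1984.

[19] J. L. Bryant and R. C. Lacher, "Resolving zero-dimensional singularities in generalized manifolds," *Math. Proc. Cambridge Philos. Soc.* 83, 1978.

[20] D. R. McMillan, "Acyclicity in three-manifolds," *Bull. Amer. Math. Soc.* 76, 1970.

[21] R. D. Edwards and R. T. Miller, "Cell-like closed-0-dimensional decompositions of $R^3$ are $R^4$ factors," *Trans. Amer. Math. Soc.* 215, 1976.

[22] R. L. Wilder, *Topology of Manifolds*, Amer. Math. Soc., 1949.

[23] J. Hempel, *3-Manifolds*, Princeton, 1976.

[24] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.* 139, 1969.

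[25] J. W. Cannon, "Shrinking cell-like decompositions of manifolds. Codimension three," *Ann. of Math.* 110, 1979.

[26] J. J. Andrews and L. Rubin, "Some spaces whose product with $E^1$ is $E^4$," *Bull. Amer. Math. Soc.* 71, 1965.

[27] T. Soma, "The Gromov invariant of links," *Invent. Math.* 64, 1981.

[28] R. D. Edwards, "Demension theory. I," in *Lecture Notes in Math.* 438, Springer, 1975.

[29] J. Väisälä, "Demension and measure," *Proc. Amer. Math. Soc.* 76, 1979.

[30] N. P. Bhatia and G. P. Szegő, *Stability Theory of Dynamical Systems*, Springer, 1970.

[31] J. E. West, "Mapping Hilbert cube manifolds to ANR's: a solution of a conjecture of Borsuk," *Ann. of Math.* 106, 1977.

[32] A. Ranicki, "Finite domination and Novikov rings," *Topology* 34, 1995.

[33] J. Dydak, "Local $n$-connectivity of quotient spaces and one-point compactifications," in *Lecture Notes in Math.* 870, Springer, 1981.
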